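# Expanding Spirals in Nonreciprocal Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract**: In this paper we ask whether a planar swarm with linear attraction, Gaussian repulsion and balanced coupling weights can follow an expanding spiral forever, as simulations have suggested. It is shown that this is possible if and only if there are at least four agents. With four or more agents and suitably tuned weights, the swarm center follows a logarithmic spiral of any prescribed pitch, from an open set of initial positions. Sufficiently large swarms also follow the spirals $R\sim C|\Theta|^p$ for every rational $p>0$. For almost every balanced coupling matrix, however, no asymptotically rigid motion is a spiral: such a motion keeps its center bounded, or else all agents approach one straight line.

## 1 Introduction

Members of an animal group or a robot team seldom influence each other equally. This lack of reciprocity can set the whole group in motion even when no member has a velocity of its own. Once such a group is known to stay together, the next problem is to find out where it goes.

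Gazi and Passino [2] introduced an isotropic attraction/repulsion model, and Chu, Wang and Chen [3] allowed symmetric coupling weights. In both cases the center is stationary. Convergence to equilibria was extended in [4] to weights in detailed balance, and oscillations were found numerically for other weights. The Peking University swarm group [1] proved cohesion for all balanced weights. In their simulations, with random weights, the agents gathered, moved off together, and then traced an expanding spiral. We study whether this spiral can be the true long-time behavior. To our knowledge the question has not been examined.

The closest results point toward circles. Among all systems with planar Euclidean symmetry, a relative equilibrium without symmetry generically rotates [6]. Rigid formations with small generic errors in their target distances converge locally to circular orbits [5]. Drift near bifurcations of general equivariant systems is studied in [7, 8], and we use the splitting into shape and position from [7]. These works do not decide what happens in the swarm model, where the interaction law is fixed and only finitely many nonnegative, balanced weights can vary.

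Section 2 describes the model and a mechanism that produces spirals. In Section 3 we show that four agents can spiral, that three cannot, and that asymptotically rigid spirals require exceptional weights. Section 4 treats Archimedean and other power-law spirals. Section 5 returns to the simulations of [1], and Section 6 concludes the paper.

## 2 Anisotropic Swarms in the Plane

The model of [1], with positions $x^j\in\mathbb R^2=\mathbb C$, is
$$\dot x^j=\sum_{k=1}^N w_{jk}f(x^j-x^k),\qquad f(x)=-x\big(a-be^{-|x|^2/c}\big),\tag{1}$$
where $b>a>0$ and $c>0$. Let $\mathcal B$ be the linear space of real matrices $W=[w_{jk}]$ that have zero diagonal and are *balanced*, that is, $\sum_kw_{jk}=\sum_kw_{kj}$ for all $j$. We call $W\in\mathcal B$ *admissible* if its entries are nonnegative and $W+W^T$ is irreducible. Let $\bar x=\frac1N\sum x^j$ and $z^j=x^j-\bar x$. For admissible $W$, the $z^j$ are bounded for $t\ge0$ [1, Theorem 1].

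**Definition**: Write $\bar x=Re^{i\Theta}$, with $\Theta$ continuous for large $t$. A solution is an *expanding spiral* if $R\to\infty$ and $|\Theta|\to\infty$. It is *asymptotically rigid* if $\frac d{dt}|x^j-x^k|^2\to0$ for all $j,k$.

In the proofs we rescale space and time so that $a=c=1$. Then
$$\dot x^j=\sum_kw_{jk}g_{jk}(x^k-x^j),\qquad g_{jk}=g(q_{jk}),\quad q_{jk}=|x^j-x^k|^2,\quad g(q)=1-be^{-q}.$$
Attraction and repulsion cancel at the distance $\delta=\sqrt{\ln b}$.

A *shape* is a nonzero vector $(z^j)$ taken modulo rotations. Shapes form a connected analytic Riemannian manifold $\mathcal S$ of dimension $2N-3$. Choose local representatives $\xi(y)$ of the shapes $y$, and write $z=e^{i\theta}\xi(y)$. Then (1) becomes
$$\dot y=X(y,W),\qquad \dot\theta=\omega(y,W)-A(y)X(y,W),\qquad \dot{\bar x}=e^{i\theta}v(y,W).\tag{2}$$
Here, with $\wedge$ the planar cross product and $I=\sum|z^j|^2$, we have $A=I^{-1}\sum\xi^j\wedge d\xi^j$ and
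$$Nv=\sum_{j,k}w_{jk}g_{jk}(\xi^k-\xi^j),\qquad I\omega=\sum_jz^j\wedge\dot x^j=\sum_{j,k}w_{jk}g_{jk}\,z^j\wedge z^k.\tag{3}$$
We refer to $Nv$ as the force and to $I\omega$ as the torque. The functions $X,\omega,v$ are linear in $W$. If $W$ is symmetric, then $v=\omega=0$ and
$$X=-\operatorname{grad}E_W,\qquad E_W=\tfrac12\sum_{j<k}w_{jk}G(q_{jk}),\qquad G'=g.\tag{4}$$

A zero of $X$ is a *steady shape*. It is *simply degenerate* if the linearization has a simple eigenvalue $0$ and no other eigenvalue on the imaginary axis.

We use the following standard facts [10]. A simply degenerate shape lies on a one-dimensional center manifold. This manifold can be continued to nearby $W$, with any prescribed finite smoothness. Every orbit converging to the shape tracks an orbit on the center manifold with exponentially small error. If the nonzero eigenvalues have negative real parts, the tracked orbit is given by a continuous projection of a neighborhood onto the center manifold.

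**Lemma 1**: Suppose that, in a coordinate $u$ on the center manifold of a simply degenerate shape,
$$\dot u=-\alpha u^{m+1}+O(u^{m+2}),\qquad\omega=\beta u^\nu+O(u^{\nu+1}),\qquad v(0)\ne0,$$
where $\alpha>0$, $\beta\ne0$ and $1\le\nu\le m$. Then every solution that tracks an orbit with small $u>0$ is an asymptotically rigid expanding spiral with limiting speed $|v(0)|$. For some $C>0$,
$$R\sim Ce^{m\alpha\Theta/\beta}\quad\text{if }\nu=m,\qquad\quad R\sim C|\Theta|^{\nu/(m-\nu)}\quad\text{if }\nu<m.$$
If the nonzero eigenvalues have negative real parts, this holds for a nonempty open set of initial positions.

*Proof.* By (2), an exponentially small error in $y$ changes $\bar x$ only by a fixed rotation and a bounded term. So we may work on the center manifold, where $u\downarrow0$ and $\dot\theta=\beta u^\nu+O(u^{\nu+1})$.

Let $\nu=m$. Then $\theta=\theta_0-(\beta/\alpha)\ln u+O(u)$. Integrating $d\bar x/du=e^{i\theta}v/\dot u$ gives
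$$\bar x=\frac{v(0)e^{i\theta_0}}{m\alpha+i\beta}\,u^{-m-i\beta/\alpha}\,(1+o(1)),$$
which is the first law.

Let $\nu<m$, and put $\rho=v/(i\dot\theta)$ and $\rho_1=\dot\rho/(i\dot\theta)$. Then
$$\frac d{dt}\big[\bar x-e^{i\theta}(\rho-\rho_1)\big]=e^{i\theta}\dot\rho_1.$$
Since $\rho_1=O(u^{m-2\nu})$ and $d\rho_1/du=O(u^{m-2\nu-1})$, we obtain $\bar x=e^{i\theta}\rho+o(u^{-\nu})$. Hence $R\sim|v(0)/\beta|u^{-\nu}$ and $\Theta\sim\theta\sim\beta u^{\nu-m}/(\alpha(m-\nu))$. This is the second law.

The last assertion follows from the continuity of the projection. ∎

**Remark 1**: The swarm keeps its speed while its shape relaxes slowly toward one that does not turn. What has to be shown is that admissible weights can produce such a shape and make it attract an open set.

## 3 Main Results

We first show that the spiral can be real.

**Theorem 1**: Let $b>a>0$, $c>0$, $N\ge4$ and $\gamma\ne0$. There are an admissible $W$ with all off-diagonal entries positive, and a nonempty open set of initial positions, for which the solution of (1) is an asymptotically rigid expanding spiral with positive limiting speed and
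$$R\sim Ce^{\gamma\Theta}.$$
The constant $C>0$ depends on the solution.

*Proof.* We find a reciprocal swarm with a degenerate rectangular equilibrium and then perturb its weights.

*Step 1: the rectangle.* First let $N=4$. Let $s\in(0,1)$ be the solution of $be^{-s}(1-s)=1$. Then $\delta^2=s-\ln(1-s)>2s$. Choose $r\in(\delta^2-s,\delta^2)$, so that $r>s$. Put
$$g_1=g(s)<0,\qquad g_2=g(r)<0,\qquad g_3=g(s+r)>0.$$
Let $S$ be the symmetric matrix with weight $1/|g_1|$ on the pairs $12,34$, weight $1/|g_2|$ on $14,23$, and weight $1/g_3$ on $13,24$.

Denote the values of $g'/|g|$ at $s$, $r$, $s+r$ by $\kappa_1,\kappa_2,\kappa_3$. Then
$$\kappa_1=\frac1s,\qquad\kappa_2>\kappa_1,\qquad\frac1\kappa:=\frac1{\kappa_2}+\frac1{\kappa_3}=\frac{e^r(e^s-1)}b.\tag{5}$$

Write the four centered positions as
$$\tfrac12(A_1+A_2+A_3),\quad\tfrac12(-A_1+A_2-A_3),\quad\tfrac12(-A_1-A_2+A_3),\quad\tfrac12(A_1-A_2-A_3).$$
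Then
$$2E_S=\sum_\pm\left[\frac{G(|A_1\pm A_3|^2)}{|g_1|}+\frac{G(|A_2\pm A_3|^2)}{|g_2|}+\frac{G(|A_1\pm A_2|^2)}{g_3}\right].$$
As local coordinates on $\mathcal S$ we take $P=|A_1|^2$, $Q=|A_2|^2$, $Z=A_1\cdot A_2$, and $u,\tilde u$ defined by $A_3=uA_1+\tilde uA_2$. The energy is unchanged by reversing the signs of $(Z,u)$, or of $(Z,\tilde u)$.

The rectangle $P=s$, $Q=r$, $Z=u=\tilde u=0$ is a critical point. The quadratic part of $E_S$ there is
$$\tfrac12\big[\kappa_1dP^2+\kappa_2dQ^2+\kappa_3(dP+dQ)^2\big]+2\kappa_3Z^2+2r(\kappa_2r-1)\tilde u^2+2s(\kappa_1s-1)u^2.$$
By (5), the coefficient of $u^2$ is zero and the form is positive definite in the other four variables.

Minimize locally over those four variables, with $u$ fixed. By symmetry the minimizer has $Z=\tilde u=0$, and $P,Q$ are even in $u$. Substituting $P=s+P_2u^2$ and $Q=r+Q_2u^2$, we find that the $u^2$ terms of $E_S$ cancel and the coefficient of $u^4$ is
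$$2P_2+\frac{(P_2+s)^2}{2s}-2s(P_2+s)+\frac23s^3+\frac{\kappa_2}2(Q_2+s)^2+\frac{\kappa_3}2(P_2+Q_2)^2.$$
Its minimum over $P_2,Q_2$ is
$$\mu=\frac{2s}3\left[6-6s+s^2-\frac{3(2-s)^2}{1+\kappa s}\right],\tag{6}$$
and at the minimum
$$P_2+Q_2=-\frac{\kappa_2}{\kappa_2+\kappa_3}\cdot\frac{2s(2-s)}{1+\kappa s}\ne0.\tag{7}$$
Since $\kappa$ is strictly monotone in $r$, we can fix $r$ with $\mu\ne0$. The minimizers are the isosceles trapezoids
$$x^{1},x^2=\tfrac12\big(\pm\sqrt P(1+u)+i\sqrt Q\big),\qquad x^{4},x^3=\tfrac12\big(\pm\sqrt P(1-u)-i\sqrt Q\big).\tag{8}$$

If $N>4$, extend $S$ by joining each further agent to agents 1 and 4 with symmetric unit weights. Place it at the point to the left of the segment $x^1x^4$ that has distance $\delta$ from both ends. This point is a nondegenerate minimum of the added energy, and the minimum value does not depend on $x^1,x^4$. So the kernel of the Hessian is still one-dimensional, and (6)–(8) are unchanged. The left normal of the segment is $-1+iu\sqrt{s/r}+O(u^2)$. Hence, for every $N\ge4$,
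$$\operatorname{Im}\bar x=\chi u+O(u^2)\quad\text{with }\chi\ge0.\tag{9}$$

*Step 2: symmetric perturbations.* The rectangle is simply degenerate, and its nonzero eigenvalues are negative. For $W$ near $S$, let $\Gamma(u,W)$ be the center manifold, parametrized by the coordinate $u$, and let $\dot u=h(u,W)$ be the flow on it. For symmetric $W$, (4) gives
$$h=-|\Gamma_u|^{-2}\,\partial_u\big[E_W(\Gamma(u,W))\big].\tag{10}$$
Along the curve of minimizers $X=O(u^3)$, so $\Gamma(u,S)$ differs from that curve by $O(u^3)$. Thus $h=h_u=h_{uu}=0$ at $(0,S)$, and $h_{uuu}$ has the sign of $-\mu$.

Moreover, $dE_S=O(u^3)$ along $\Gamma(u,S)$. Therefore the derivative of $h$ at $S$ in a symmetric direction $S'$ is
$$-|\Gamma_u|^{-2}\,\partial_u\big[E_{S'}(\Gamma(u,S))\big]+O(u^2).$$
Let $S_1$ and $S_2$ be the symmetric unit weights on the pairs $12$ and $13$. Then
$$\partial_uE_{S_1}=sg_1+O(u),\qquad\partial_uE_{S_2}=g_3(P_2+Q_2)u+O(u^2).$$
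By (7), these two directions change $h$ and $h_u$ at $u=0$ independently.

*Step 3: nonreciprocal perturbations.* The *cycle matrix* of a directed cycle has entries $K_{jk}=1$ and $K_{kj}=-1$ for each arc $j\to k$. It is balanced. Its force is $2\sum_{j\to k}g_{jk}(x^k-x^j)$, and its torque about the origin is $2\sum_{j\to k}g_{jk}\,x^j\wedge x^k$.

Let $K_1$ belong to the cycle $1\to2\to3\to4\to1$ and $K_2$ to the cycle $1\to2\to4\to3\to1$. Using (8), (9) and $sg'(s)=-g_1$, we obtain along $\Gamma(u,S)$
$$\begin{aligned}K_1:&\quad Nv=O(u),&&I\omega=2\sqrt{rs}\,(g_1+g_2)+O(u),\\K_2:&\quad Nv=4\sqrt s\,(g_3-g_1)+O(u),&&I\omega=2\sqrt s\,(g_3-g_1)(\sqrt r+2\chi)\,u+O(u^2).\end{aligned}\tag{11}$$
The three leading coefficients shown are nonzero.

*Step 4: tuning.* Let $J$ have all off-diagonal entries equal to 1, and put
$$W=S+\lambda_1S_1+\lambda_2S_2+\lambda_3K_1+\lambda_4K_2+\eta J.$$
Regard $\omega$ as a function of $(u,W)$ on the center manifold, and define
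$$\Phi_\eta(u,\lambda_1,\dots,\lambda_4)=(h,h_u,h_{uu},\omega,\omega_u).$$
We have $\Phi_0(0)=0$. The last two components vanish identically when $\lambda_3=\lambda_4=0$, so the Jacobian at $0$ is block triangular. Its diagonal blocks are invertible by Step 2 and by (11). Hence
$$\Phi_\eta=(0,\,0,\,-2\varepsilon,\,0,\,\varepsilon/\gamma)\tag{12}$$
has a solution depending smoothly on small $\varepsilon$ and $\eta$.

For $\eta=0$, all the unknowns are $O(\varepsilon)$ and $\lambda_4/\varepsilon$ has a nonzero limit. By (11), $v\ne0$ at the solution when $\varepsilon>0$ is small. Fix such an $\varepsilon$, and then take $\eta>0$ so small that $v$ is still nonzero.

The resulting $W$ is balanced and positive off the diagonal. It has a simply degenerate shape whose nonzero eigenvalues have negative real parts. Lemma 1 applies there with $m=\nu=1$, $\alpha=\varepsilon$ and $\beta=\varepsilon/\gamma$. ∎

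The number four cannot be lowered. A symmetric $W$ has a stationary center, and every balanced $2\times2$ matrix is symmetric. The next theorem covers the remaining case.

**Theorem 2**: Let $N=3$, and let $W$ be admissible and nonsymmetric. If the agents start on a line, they stay on that line. Otherwise they converge to the vertices of a fixed equilateral triangle of side $\sqrt{c\ln(b/a)}$. In particular, no solution is an expanding spiral.

*Proof.* The configurations on a given line form an invariant set. This proves the first assertion, and shows that a noncollinear solution stays noncollinear. By balance, $W-W^T$ is a nonzero multiple of a cycle matrix, so we may assume $w_{12},w_{23},w_{31}>0$.

Let $d_{jk}=|x^j-x^k|$ and $\sigma_{jk}=\operatorname{sign}(d_{jk}-\delta)$, and let $\psi_j$ be the angle at $x^j$. We use the Lyapunov function
$$V=\sum_{j<k}|d_{jk}-\delta|.$$
While the positions are distinct, we have for almost all $t$
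$$\dot V=-\sum_{j\ne k}w_{jk}|g_{jk}|d_{jk}\,\big(1+\sigma_{jk}\sigma_{jl}\cos\psi_j\big)\le0,\tag{13}$$
where $l$ is the third index.

We claim that a noncollinear solution eventually has $V<\delta$. Suppose not, and let $\Lambda$ be the limit set of $(z^j)$. It is compact and invariant, and $V$ equals a constant $\ge\delta$ on it.

Assume that some solution in $\Lambda$ has distinct positions at some time. By analyticity there is an interval on which the positions are distinct and the $\sigma_{jk}$ are constant. They are not all zero, and every term of (13) vanishes. Going around the cycle gives $\sigma_{jk}\sigma_{jl}\cos\psi_j=-1$ at all three vertices. So the triangle is flat, with sides $d,d'<\delta<d''$. Every noncollinear triangle near it has
$$V=\delta-(d+d'-d'')<\delta.$$
The original solution passes through such triangles, which is a contradiction.

Thus, along each solution in $\Lambda$, two agents coincide identically. Their distance $d$ to the third agent is constant, because $V=\delta+2|d-\delta|$. By (1), $d=0$ or $d=\delta$. Hence $-\sum w_{jk}g_{jk}$ is positive on $\Lambda$. But Liouville's formula gives, for the area $\mathcal A$ of the triangle,
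$$\frac d{dt}\ln\mathcal A=-\sum_{j,k}w_{jk}g_{jk}.$$
So the area of the original triangle grows exponentially, contrary to cohesion. The claim follows.

Every collinear configuration has $V\ge\delta$, by the triangle equality. The solution therefore ends in a compact set of nondegenerate triangles, on which $|\cos\psi_j|$ is bounded away from 1. By (13), $\sum w_{jk}|g_{jk}|d_{jk}$ is integrable in time. So each path has finite length, and all three sides tend to $\delta$. ∎

**Remark 2**: Convergence of a triangle in which each agent follows one other agent is known from formation control [9], and the use of the area comes from there. The function $V$ allows arbitrary weights in both directions.

The weights in Theorem 1 were tuned. We now show that, for asymptotically rigid motion, tuning cannot be avoided.

**Theorem 3**: Let $b>a>0$, $c>0$ and $N\ge4$. There is a closed set of measure zero in $\mathcal B$ such that, for admissible $W$ outside it, every asymptotically rigid solution of (1) behaves in one of the following ways:

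1. The agents converge to three points forming an equilateral triangle.
2. The solution converges exponentially to a uniform rigid rotation about a fixed point.
3. The distance of every agent from one fixed straight line tends to zero.

None of these solutions is an expanding spiral.

*Proof.* The sets of shapes and matrices used below are definable in the real exponential field, which is o-minimal [11]. Thus they have a dimension, which satisfies the usual formula for fibers and is unchanged by taking closures [12]. Let $D=\dim\mathcal B$. We discard finitely many subsets of $\mathcal B$ of dimension less than $D$, beginning with the matrices that have a zero off-diagonal entry. Our tool is the following count.

(∗) If $y$ ranges over a definable set of dimension $d$, and $\mathcal N_y\subset\mathcal B$ is a definable family of sets of codimension greater than $d$, then $\bigcup_y\mathcal N_y$ may be discarded.

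Let $\mathcal B_y=\{W\in\mathcal B:X(y,W)=0\}$. Call a pair $jk$ *active* if $q_{jk}\notin\{0,\delta^2\}$, and call it a *$\delta$-pair* if $q_{jk}=\delta^2$. Let $\operatorname{rk}(y)$ be the rank of the differentials $dq_{jk}$ of the active pairs. By (4),
$$\operatorname{codim}\mathcal B_y\ge\operatorname{rk}(y).\tag{14}$$

For a real matrix with eigenvalues $\lambda_j$, put $\Delta=\prod_{j,k}(\lambda_j+\lambda_k)$. This is a polynomial in the entries. If $\Delta\ne0$, the matrix is hyperbolic. If all eigenvalues have real parts of the same strict sign, then $\Delta\neq0$.

*Step 1: noncollinear shapes with an inactive pair.* Partition the noncollinear shapes into finitely many semialgebraic manifolds $\Sigma$, on each of which the coincident pairs, the $\delta$-pairs, the collinear triples and $\operatorname{rk}$ are constant.

At a noncollinear shape the differentials of all pairs span the cotangent space of $\mathcal S$. Those of inactive pairs vanish on $T\Sigma$. Hence the active ones span $T^*\Sigma$, and $\operatorname{rk}\ge\dim\Sigma$. If the inequality is strict, (∗) and (14) dispose of $\Sigma$. Suppose equality holds. Then no nonzero form in the span of the active differentials vanishes on $T\Sigma$. This has two consequences.

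(a) An agent that shares its position belongs to no active pair. Indeed, if $x^j=x^k$ and $jl$ is active, then $dq_{jl}-dq_{kl}$ is nonzero and vanishes on $T\Sigma$.

(b) There is no $\delta$-pair among three distinct collinear points, or among four points of which no three are collinear. Indeed, the differentials of such a set satisfy exactly one linear relation, and all its coefficients are nonzero. Some pair of the set is active. If another were a $\delta$-pair, the active part of the relation would be a nonzero form vanishing on $T\Sigma$.

If there is no $\delta$-pair, then (a) shows that all pairs are active. Otherwise let $p,p'$ be occupied points at distance $\delta$. By (b), no other occupied point lies on the line $pp'$, and any two other occupied points are collinear with $p$ or with $p'$. Among any three other points, two of the three pairs use the same one of $p,p'$, so the three are collinear. Thus the occupied points consist of $n\ge2$ points on a line and one apex off it.

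Suppose $n\ge3$. By (b), any two distinct points on the line form an active pair. The apex is at distance $\delta$ from $\ell\le2$ of them, so it also belongs to an active pair. By (a), $N=n+1$. Such shapes are described by the height of the apex and $n$ abscissas measured from its foot. The height determines $\ell$ of these up to sign. So
$$\dim\Sigma\le N-\ell<2N-3-\ell\le\operatorname{rk},$$
which is a contradiction.

Hence exactly three points are occupied. One of them is shared, and by (a) both sides at that point have length $\delta$. If the third side is active, its ends are single agents and form the only active pair. Their distance then changes, because the weights are positive, so the shape is not steady.

We conclude that, for the remaining $W$, a noncollinear steady shape is either an equilateral triangle of three clusters, or lies in the open set $\mathcal O$ of noncollinear shapes with all pairs active.

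*Step 2: these shapes are hyperbolic.* Write $\Delta(y,W)$ for $\Delta$ of the linearization at a steady shape. There are finitely many cluster triangles, and each is steady for every $W$, with $v=\omega=0$. Give weight 1 to its $\delta$-pairs and weight 0 to its coincident pairs. The Hessian of $E_W$ is then a positive multiple of $\sum dq_{jk}^2$, which is definite. So $\Delta(y,\cdot)$ is a nonzero polynomial, and we discard its zeros.

On $\mathcal O$ the linear map $M(y):W\mapsto X(y,W)$ is onto, so $\operatorname{codim}\mathcal B_y=\dim\mathcal O$. The operator
$$\Pi(y)=\det(MM^*)\,\mathrm{Id}-M^*\operatorname{adj}(MM^*)M$$
is analytic on all of $\mathcal S$. It maps $\mathcal B$ into $\mathcal B_y$, and onto $\mathcal B_y$ when $y\in\mathcal O$. Thus $\Delta(y,\Pi(y)W)$ is analytic on the connected manifold $\mathcal S\times\mathcal B$.

This function is not identically zero. To see this, take a strip of $N-2$ equilateral triangles of side $\delta$, with symmetric unit weights on its edges. It is a nondegenerate minimum of the energy. It therefore persists for nearby $W$ as a linearly stable, noncollinear steady shape with $N$ distinct points. For a nearby positive $W$ not yet discarded, that shape lies in $\mathcal O$ by Step 1.

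Hence, for $y\in\mathcal O$ outside a set of lower dimension, $\Delta(y,\cdot)$ is a nonzero polynomial on $\mathcal B_y$. Apply (∗) to the lower-dimensional set, with $\mathcal N_y=\mathcal B_y$. Apply it again to the rest of $\mathcal O$, with $\mathcal N_y$ the zero set of this polynomial. All remaining steady shapes in $\mathcal O$ are hyperbolic.

*Step 3: steady shapes in $\mathcal O$ rotate.* For $y\in\mathcal O$, put $K_{jk}=z^j\wedge z^k$. This matrix is balanced because $\sum z^k=0$. By (4), there is a symmetric $S$ with $K+S\in\mathcal B_y$. By (3),
$$I\omega(y,K+S)=\sum_{j,k}g_{jk}(z^j\wedge z^k)^2.$$
Since $g$ is strictly increasing, this vanishes for at most one dilation of a given noncollinear shape. So $\omega(y,\cdot)$ is a nonzero linear form on $\mathcal B_y$ for $y$ outside a set of lower dimension. Using (∗) as in Step 2, we may assume that $\omega\ne0$ at every steady shape in $\mathcal O$.

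*Step 4: collinear shapes.* These form a set of dimension $N-1$. If the graph of active pairs is connected, then $\operatorname{rk}=N-1$. Such shapes with an inactive pair form a set of dimension at most $N-2$, so (∗) removes them. If the graph is disconnected, all distances lie in $\{0,\delta,2\delta\}$. There are finitely many such shapes, and (∗) removes those with an active pair.

There remain the shapes with all pairs active, and the finitely many shapes consisting of two clusters at distance $\delta$. By (14), the corresponding steady pairs $(y,W)$ form a set of dimension at most $D$. So we may assume that $W$ has finitely many collinear steady shapes.

Write (1) as $\dot x=-Lx$, where $(L\eta)_j=\sum_kw_{jk}g_{jk}(\eta_j-\eta_k)$. At a collinear steady shape, represented by $\xi\in\mathbb R^N$, we have $L\mathbf 1=0$ and $L\xi\in\mathbb R\mathbf 1$. So $L$ induces an operator $T$ on $\mathbb R^N/\operatorname{span}(\mathbf 1,\xi)$.

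If all pairs are active, let $H$ be the orthogonal projection onto $\{\mathbf 1,\xi\}^\perp$, and take $w_{jk}=-H_{jk}/g_{jk}$ for $j\ne k$. Then $L=H$, so $W\in\mathcal B_y$ and $T=\mathrm{Id}$. For two clusters, take $W=J$. Then $L$ is $1-b$ times the Laplacian of two disjoint complete graphs, so $T$ is negative definite. In both cases $\Delta(T)$ is a nonzero polynomial on $\mathcal B_y$. By (∗), we may assume that $T$ is hyperbolic at every collinear steady shape.

*Step 5: the motion.* Take a remaining admissible $W$ and an asymptotically rigid solution. If $z\equiv0$, case 3 holds. Otherwise $z$ stays away from $0$, because balance gives
$$\dot I=(b-1)\sum_{j,k}w_{jk}q_{jk}+O(I^2)>0$$
for small $I>0$.

The limit set in $\mathcal S$ is therefore compact, connected and invariant. All distances are constant along its orbits, so it consists of steady shapes. By Steps 2 and 4 there are at most countably many of these. Hence the shape converges.

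If the limit is noncollinear, it is hyperbolic and the convergence is exponential. Integrating (2) gives case 1 for a cluster triangle, and case 2 for a shape in $\mathcal O$.

If the limit is collinear, number the agents so that 1 and 2 stay apart. Write $x-x^1\mathbf 1=e^{i\theta}(\xi+i\eta)$, with $\xi,\eta$ real, $\eta_1=\eta_2=0$ and $\xi_2>0$. Then
$$\dot\eta+\dot\theta\,\xi=-L\eta+(L\eta)_1\mathbf 1.$$
The second component gives $\dot\theta=O(|\eta|)$. Projecting along $\operatorname{span}(\mathbf 1,\xi)$ gives $\dot\eta=-T(t)\eta$, where $T(t)\to T$.

For a linear system whose matrix tends to a hyperbolic limit, every bounded solution decays exponentially [13]. So $\eta\to0$ and $\theta\to\theta_\infty$ exponentially. The components of all $x^j-x^k$ normal to $e^{i\theta_\infty}$ are then exponentially small. By (1), so are the normal components of the velocities. The normal coordinates of the agents therefore converge to a common value, which is case 3.

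In cases 1 and 2, $R$ is bounded. In case 3 the center stays in a strip, so $\Theta$ is bounded if $R\to\infty$. ∎

**Remark 3**: Thus, for almost every admissible $W$, an asymptotically rigid swarm can travel arbitrarily far only in single file.

**Remark 4**: Theorem 3 does not require $W$ to be nearly symmetric. It says nothing, however, about solutions whose shape keeps oscillating, or about matrices with some weights equal to zero.

## 4 Extensions

The spirals of Theorem 1 are logarithmic. The same rectangle also gives Archimedean spirals, whose turns are evenly spaced.

**Theorem 4**: If $a<b\le11a$ and $N\ge4$, then Theorem 1 also holds with $R\sim C|\Theta|$ in place of $R\sim Ce^{\gamma\Theta}$.

*Proof.* The bound on $b$ gives $s<0.8$. As $r\downarrow\delta^2-s$, (5) shows that $\kappa s\to s/(1-e^{-s})>1+s/2$. Moreover,
$$(6-6s+s^2)(2+s/2)-3(2-s)^2=\tfrac s2(6-8s+s^2)>0.$$
By (6) we can choose $r$ with $\mu>0$, so that $h_{uuu}<0$. Replace the right side of (12) by $(0,0,0,0,\varepsilon)$. As before $v\neq0$, and Lemma 1 applies with $m=2$ and $\nu=1$. ∎

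If the number of agents is free, we can list all the spiral laws that a simply degenerate shape produces at nonzero speed. The construction prescribes the slow dynamics through weak couplings, an idea familiar from the realization of vector fields in networks (see, e.g., [14]).

**Theorem 5**: Let $b>a>0$ and $c>0$.

(i) For every rational $p>0$ there are $N$, an admissible $W$, and a nonempty open set of initial positions, for which the solution is an expanding spiral with $R\sim C|\Theta|^p$. Its shape converges to a simply degenerate shape, and its speed has a positive limit.

(ii) Conversely, every expanding spiral with these last two properties satisfies either $R\sim Ce^{\gamma\Theta}$ for some $\gamma\neq0$, or $R\sim C|\Theta|^p$ for some rational $p>0$.

*Proof.* (i) Write $p=\nu/(m-\nu)$ with integers $1\le\nu<m$. One free agent will swing on the circle $\zeta(u)=\delta e^{iu}$ around a joint of a rigid frame. For $o\in\mathbb C$, put
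$$F_o(u)=f(\zeta(u)-o),\qquad\tau_o(u)=\zeta\wedge F_o=-\tfrac12\partial_uG(|\zeta-o|^2).$$
A *jet* will mean a Taylor polynomial of order $m+1$ at $u=0$.

*The anchors.* The jets of the $F_o$ span all $\mathbb R^2$-valued jets. Indeed, suppose a linear functional annihilates them. Its value on $F_o$ is an affine function of $o$ plus a function tending to zero at infinity, so both parts vanish. Thus it annihilates $\nabla_xe^{-|x-o|^2}$, evaluated at $x=\zeta(u)$, for every $o$. Convolution with a Gaussian is a bijection on polynomials. Integrating in $o$, we see that the functional annihilates $(\nabla U)\circ\zeta$ for every polynomial $U$. These jets are arbitrary, since the tangential and normal derivatives along an arc can be prescribed independently. So the functional is zero.

It follows that the jets of the $\tau_o$ span all real jets. Their mean over each circle $|o|=\text{const}$ is zero, so they lie in no closed half-space bounded by a hyperplane through $0$. Hence there are finitely many points $o_j$ such that the jets of the $F_{o_j}$ span, and $0$ is interior to the convex hull of the jets of the $\tau_{o_j}$. Both properties survive small changes of the $o_j$.

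*The frame.* Let $\mathcal L=\delta\mathbb Z[e^{i\pi/3}]$ and $\lambda=(5+i\sqrt{11})/6$. Take the rhombus $\delta\{0,1,e^{i\pi/3},1+e^{i\pi/3}\}$ with its short diagonal, and its image under multiplication by $\lambda$. Their far tips are at distance $\delta$. Joining them gives the Moser spindle [15], an infinitesimally rigid framework with all bars of length $\delta$.

Adding a joint by two nonparallel bars preserves infinitesimal rigidity. By adding triangles we can reach any point of $\mathcal L$ or $\lambda\mathcal L$. By then completing rhombi we can reach any point of $\mathcal L+\lambda\mathcal L$. This group has rank four, so its closure contains a line. It is invariant under rotation by $\pi/3$, so it is dense.

We may therefore assume that $0$ and all the $o_j$ are joints of a finite, infinitesimally rigid framework with bars of length $\delta$. Put an agent at each joint, and join the free agent to $0$ by one more bar. Adding a joint if necessary, we have $\bar x\ne\zeta(0)$ at $u=0$.

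*The weights.* Let $S$ have symmetric unit weights on the bars. Swinging the free agent gives a curve $\Gamma(u)$ of minima of $E_S$, and the kernel of the Hessian is the tangent to this curve. So $\Gamma$ is the center manifold at $\Gamma(0)$, and $h(u,S)=0$.

Let $S_j$ be the symmetric unit weight between the free agent and $o_j$. Let $K_j$ be the matrix of a cycle that goes from the free agent to $o_j$ and returns along bars. The matrix
$$W=S+\varepsilon\sum_j(\sigma_jS_j+\kappa_jK_j)$$
is admissible for small $\varepsilon>0$, provided $\sigma_j>|\kappa_j|$ for all $j$.

On the center manifold, $h/\varepsilon$, $\omega/\varepsilon$ and $v/\varepsilon$ extend smoothly to $\varepsilon=0$, where they are linear in $(\sigma,\kappa)$. Bars of length $\delta$ exert no force. So at $\varepsilon=0$, with $F=\sum\kappa_jF_{o_j}$,
$$Nv/\varepsilon=2F,\qquad I\omega/\varepsilon=2(\zeta-\bar x)\wedge F.$$
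If also $\kappa=0$, then (10) gives $h/\varepsilon=|\Gamma_u|^{-2}\sum\sigma_j\tau_{o_j}$.

Let $\Phi(\sigma,\kappa,\varepsilon)$ consist of the jet of $h/\varepsilon$, the jet of $\omega/\varepsilon$, and the component of $v(0)/\varepsilon$ along $\zeta(0)-\bar x$. At $\varepsilon=0$ this linear map is onto, since $\kappa$ determines the last two entries freely and $\sigma$ then adjusts the first. Its kernel contains a vector with $\kappa=0$ and all $\sigma_j>0$, by the convex hull property. Hence
$$\Phi=(-u^{m+1},\,u^\nu,\,1)$$
has a solution with $\sigma_j>|\kappa_j|$ at $\varepsilon=0$. By the implicit function theorem it has one for small $\varepsilon>0$. Lemma 1 now proves (i).

(ii) The shape tracks an orbit $u(t)\to0$ on the center manifold. This orbit is not constant, because exponential convergence in (2) gives a center that is bounded or asymptotic to a line.

Consider the analytic curve on which the hyperbolic components of $X$ vanish. If $X$ vanished identically along it, the center manifold would consist of steady shapes, which is impossible. So $X$ vanishes along it to a finite order $m+1$, and the flow on the center manifold has the same order. Reversing $u$ if necessary, we have $u>0$ and $\dot u=-\alpha u^{m+1}+O(u^{m+2})$ with $\alpha>0$.

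If $\omega(0)\ne0$, then $\bar x-e^{i\theta}v/(i\dot\theta)$ has derivative $O(|\dot u|)$, so $R$ is bounded. If $\omega=O(u^{m+1})$, then $\theta$ converges and $\dot{\bar x}$ has a nonzero limit, so $\Theta$ is bounded. Hence $\omega$ vanishes to an order $\nu$ with $1\le\nu\le m$, and Lemma 1 applies. ∎

## 5 The Simulations Revisited

The simulations in [1] use $a=1$, $b=20$, $c=0.2$, with five or ten agents. Theorem 1 covers these values. Here $s\approx0.8795$, and the choice $r=2.5$ gives $\mu\approx-0.21$. In the original units the rectangle has sides of about $0.419$ and $0.707$. Before perturbation, the weights on its short sides, long sides and diagonals are about $0.137$, $1.558$ and $3.138$.

The distribution of the random weights is not specified in [1]. If it has a density on $\mathcal B$, then Theorem 3 shows that, with probability one, an observed spiral is either transient or accompanied by relative motion that never dies out. A finite run cannot distinguish a transient from a permanent spiral. Indeed, by continuous dependence, all matrices close enough to one from Theorem 1 reproduce its spiral for any given number of turns.

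## 6 Conclusions

In this paper, we have shown that a balanced planar swarm can follow an expanding spiral forever exactly when it has at least four members. Four agents suffice for every logarithmic spiral, and larger swarms give every positive rational power law. Among asymptotically rigid motions, spirals occur only for a set of coupling matrices of measure zero. Whether a swarm whose shape keeps oscillating can spiral for a set of weights and initial positions of positive measure is not decided here.
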